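\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,geometry,titlesec}
\titleformat{\section}[block]{\normalsize\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalsize\bfseries}{\thesubsection}{0.5em}{}
\titleformat{\paragraph}[runin]{\normalsize\itshape}{}{0em}{}
\newcommand{\PAR}[1]{\subsection{#1.}}
\numberwithin{equation}{section}
\newcommand{\LKh}{\ensuremath{\mathrm{LK}^{\mathrm h}}}
\newcommand{\LKhe}{\ensuremath{\mathrm{LK}^{\mathrm h}_{=}}}
\newcommand{\LKe}{\ensuremath{\mathrm{LK}_{=}}}
\newcommand{\Cases}{\ensuremath{\mathit{Cases}}}
\newcommand{\ite}{\operatorname{ite}}
\newcommand{\To}{\Rightarrow}
\newcommand{\g}{\vec\gamma}

\title{Non-recursive speed-up in the number of sequents\\
by one Skolem function in logic with equality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
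\maketitle

\begin{abstract}
We measure proofs by the number of sequents and treat equality by the usual
rule of replacement in atomic formulas. Once Skolem axioms for definition by
cases are added, every valid existential sentence of a fixed finite language
has a cut-free proof of length linear in the size of the sentence.
Consequently, in a language with a binary function symbol, no computable
function of the length and the endsequent bounds the cost of eliminating one
unary Skolem function. This holds even if the given proof is cut-free and the
resulting proof may contain arbitrary cuts.
\end{abstract}

\section{Introduction}

We consider two questions about first-order logic with equality. In both, the
length of a proof is the number of its sequents.
\begin{quote}
A sentence has a proof of length $l$ from the axiom $\forall x A[x,f(x)]$,
where $f$ is new. How long must a proof of it from $\forall x\exists y A[x,y]$ be?
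\end{quote}
\begin{quote}
A valid sentence has been Skolemized, and Skolem functions for definition by
cases are available. How long must a proof of it be?
\end{quote}

The first question is Pudl\'ak's Problem~22 \cite{CK}, with sequents counted
instead of symbols. For logic without equality, Komara \cite{Ko} proved that
$2l$ sequents suffice in his calculus \LKh, provided that the given proof is
free for $f$. Cut-free proofs are a special case; see also Aguilera and Baaz
\cite{AB}. For cut-free proofs with the ordinary eigenvariable condition,
Baaz, Hetzl and Weller \cite{BHW} obtained exponential upper and lower bounds.
Avigad \cite{Av} eliminates Skolem functions in time polynomial in the number
of symbols, over theories that code finite functions.

Without equality rules, a computable bound always exists. Kraj\'\i\v cek and
Pudl\'ak \cite{KP} showed that the length of a proof and its endsequent
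computably bound the number of symbols in some proof of that sequent. For the
same reason, no computable function of the sentence can then answer the second
question.

In this paper we show that the replacement rule for equality reverses both
answers.
\begin{itemize}
\item In a fixed finite language, \emph{every} valid existential sentence with
$m$ symbols has a cut-free proof of length $O(m)$ from the Skolem axioms for
definition by cases (Thm.~\ref{t:short}).
\item There is a fixed $A$, with $\forall x\exists y A$ logically valid, for
which the first question has no computable bound. The language has one binary
function symbol. The proofs with $f$ are cut-free and of linear length, while
the proofs without $f$ may use any cuts (Thm.~\ref{t:elim}).
\item No decidable set separates the existential sentences that have a valid
instance from those that are not valid at all (Cor.~\ref{c:sep}).
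\end{itemize}
The terms in our short proofs are enormous, and we claim nothing about the
number of symbols. It is also essential that one replacement may act at any
depth inside an atom, as it does in the standard calculi \cite{NP,TS} and in
the schema of identity.

The closest earlier results are of two kinds. Yukami \cite{Yu} discovered that
the schema of identity gives bounded proofs of certain long equations; see
Baaz and Ferm\"uller \cite{BF}. He and Hrube\v s \cite{Hr} obtained bounded
proofs of numerical facts in variants of Peano arithmetic, where the induction
schema is available. We use Yukami's trick in Lemma~\ref{l:eval}, but have no
induction. Secondly, Degtyarev and Voronkov \cite{DV} and Voda and Komara
\cite{VK} proved that it is undecidable whether a sentence has a valid Herbrand
disjunction of a given size. This alone gives no speed-up, since a sentence
might always have an easily found proof of somewhat greater length. Indeed,
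without equality, provability in $l$ steps is undecidable \cite{Bus} and yet
the bound of \cite{KP} holds.

Section~\ref{s:idea} explains the idea, and Section~\ref{s:lk} fixes the
sequent calculus. Section~\ref{s:ground} introduces a ground calculus, and
Section~\ref{s:comp} compresses its refutations to constant size. The main
results are in Sections~\ref{s:short} and~\ref{s:elim}.

\section{How to make a proof short: motivation behind compression}
\label{s:idea}

Suppose that $0=1$ follows from a chain $u_0=u_1=\dots=u_N$, where $N=2^d$ and
every link has a proof of bounded size. Someone who maintains $0\neq1$ is
caught after $d$ questions by bisection, as in the game of Pudl\'ak and Buss
\cite{PB}. A proof, however, must provide for all $2^d$ sequences of answers.

With definition by cases, the answers are the values of closed terms
$\gamma_1,\dots,\gamma_d$. We build terms $S(\g)$ and $T(\g)$ that denote the
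two sides of the link where the search ends. The main task is to prove this
one link \emph{without} running through the possible values of $\g$. To do so
we superimpose the $2^d$ proofs of the links. Their terms are padded to a
common shape, so that they differ only at the leaves, and each leaf is then
computed from $\g$.

The outcome is a refutation of size $O(\log^2N)$. It uses the same axioms and
the same function symbols as the original one. Moreover, every refutation of
size $n$ can be turned into a chain with $O(n)$ links. Hence the size $n$ of a
smallest refutation satisfies $n=O(\log^2n)$, and so it is bounded.

\section{Sequent calculus with equality}
\label{s:lk}

\PAR{Inference rules}
We start from the calculus \textbf{G3c} \cite{TS} with cut. Its sequents are
pairs of multisets, and its identity axioms are atomic. Its weak quantifier
rules $\mathrm L\forall$ and $\mathrm R\exists$ keep the principal formula in
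the premise. We add the equality rules of \cite{NP,TS}, in which $P[x]$ is any
atomic formula:
\[
\mathrm{Ref}\ \frac{t=t,\Gamma\To\Delta}{\Gamma\To\Delta},
\qquad
\mathrm{Rep}\ \frac{s=t,P[s],P[t],\Gamma\To\Delta}{s=t,P[s],\Gamma\To\Delta}.
\]
The result is called \LKe.

The calculus \LKhe\ is Komara's \LKh\ with the same two rules. It has no
eigenvariable condition. Instead, a strong quantifier rule with principal
formula $QxA$ must use the Henkin constant $\mathrm c_{QxA}$. Henkin constants
have ranks, and those occurring in $QxA$ have lower rank than
$\mathrm c_{QxA}$. A sequent is \emph{pure} if it contains no Henkin constant.

The \emph{length} of a proof is the number of sequents in its tree. Weakening
does not change the length. The short proofs constructed below are correct in
both calculi, and the lower bounds hold for both.

\PAR{Lemma \textnormal{(Cut elimination)}}\label{l:cut}
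{\itshape There is a computable function $N(S,l)$ such that every pure sequent
$S$ with an \LKhe-proof or an \LKe-proof of length $\le l$ has a cut-free
\LKe-proof of length $\le N(S,l)$. The same holds with the equality rules
omitted throughout.}

\begin{proof}
The three steps are standard. First we bound the depth of formulas, following
Parikh \cite{Pa}. The \emph{shape} of a formula is obtained by erasing its
terms. Let $X$ consist of the shapes of the subformulas of $S$ and of the
principal formulas of the propositional and quantifier inferences. Replace by
$\top$ every maximal compound subformula whose shape is not in $X$. This
commutes with substitution, fixes $S$ and preserves all inferences, provided
that Henkin constants are now read as plain parameters. All formulas now have
depth at most $|X|+1$. The parameter of a strong inference still belongs to a
single formula, which contains only parameters of lower rank.

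The second step is needed only for \LKhe. Add to the antecedents the at most
$l$ Henkin axioms $\exists xA\to A[a]$ and $A[a]\to\forall xA$ of the strong
inferences, and simulate these inferences by $\mathrm L{\to}$. Then discharge
the Henkin axioms in order of decreasing rank. For each one, apply
$\mathrm L\exists$ with eigenvariable $a$, and cut with a proof of
$\exists y(\exists xA\to A[y])$ or $\exists y(A[y]\to\forall xA)$. The lengths
of the auxiliary proofs are bounded in terms of the depth.

Finally eliminate the cuts \cite{NP,TS}. The procedure acts on terms only by
substitution. The height of its result is computably bounded in terms of the
height of the given proof and the depth of its formulas.
\end{proof}

\section{Properties of ground derivations}
\label{s:ground}

In this section and the next, the language consists of equality, the constants
$0$ and $1$, and one function symbol $F$ of arbitrary positive arity. We fix
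arbitrary terms $D(x,y,u,v)$ and $\tau(\vec x)$ of this language. The constants
hidden in the $O$-notation depend neither on these choices nor on the size of
any term. Syntactic identity is written $\equiv$.

\PAR{Basic clauses}
A \emph{context} $C[x]$ is a term with no variable other than $x$, which may
occur any number of times. The \emph{basic clauses} are the closed formulas of
the following nine kinds:
\[
\begin{array}{ll@{\qquad}ll}
\text{(B1)} & t=t, & \text{(B5)} & 0\neq1,\\
\text{(B2)} & r=s\land r=t\to s=t, & \text{(B6)} & F(0,\dots,0)=0,\\
\text{(B3)} & s=t\to D(s,t,u,v)=u, & \text{(B7)} & F(1,\dots,1)=1,\\
\text{(B4)} & s=t\lor D(s,t,u,v)=v, & \text{(B8)} & \tau(\vec t\,)=1,\\
\multicolumn{4}{c}{\text{(B9)}\quad s=t\to C[s]=C[t].}
\end{array}
\]
Each has at most three atoms. Each of the first eight kinds consists of the
closed instances of one fixed open clause. In (B9) the context varies as well.

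\PAR{Cost}
The \emph{cost} of a closed quantifier-free formula is the least number of
basic clauses of which it is a tautological consequence. The cost of a
tautological consequence of several formulas is at most the sum of their costs.
Instances of symmetry and transitivity have cost $O(1)$, and we use them
silently. An \emph{$a$-chain} with $N$ links is a sequence $u_0,\dots,u_N$ of
closed terms in which every equation $u_i=u_{i+1}$ has cost at most $a$.

We write $\ite(z,u,v)$ for $D(z,1,u,v)$. A \emph{bit} is a closed term of the
form $D(s,t,1,0)$.

\PAR{Example}
Let $\gamma$ be a bit and $G[x]$ a context. By (B3) and (B4), the formula
$\gamma=1\lor\gamma=0$ has cost at most 2. In either case, (B3)--(B5) and (B9)
give
\begin{equation}\label{e:step}
\ite(\gamma,G[1],G[0])=G[\gamma].
\end{equation}
So this equation has cost $O(1)$.

\PAR{Evaluation}
We write $s\approx t$ if the closed terms $s$ and $t$ are equal in the
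congruence generated by the ten closed equations
\begin{equation}\label{e:ten}
F(b,\dots,b)=b,\qquad \ite(1,b,b')=b,\qquad \ite(0,b,b')=b'
\qquad(b,b'\in\{0,1\}).
\end{equation}
Each of them has cost $O(1)$. A \emph{decision tree} is a term built from $0$
and $1$ by the operations $\ite(z_i,\cdot,\cdot)$. For every function
$\beta\colon\{0,1\}^d\to\{0,1\}$ there is a decision tree $K(z_1,\dots,z_d)$
with $K(w)\approx\beta(w)$ for all $w$.

\PAR{Evaluation lemma}\label{l:eval}
{\itshape If $s\approx t$, then $s=t$ has cost $O(1)$.}

\begin{proof}
This is Yukami's trick \cite{Yu,BF}, with $D$ in place of addition. We may
assume $s\not\equiv t$. Take a sequence $s\equiv s_0,s_1,\dots,s_n\equiv t$ in
which each step applies one equation \eqref{e:ten}, in either direction, at one
position. Put
\[
h(y,z)\equiv D(z,t,y,t),\qquad
H(y_1,\dots,y_n)\equiv h(y_1,h(y_2,\dots h(y_n,t)\dots)).
\]
To pass from $H(s_0,\dots,s_{n-1})$ to $H(s_1,\dots,s_n)$ we make one step in
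each argument. All steps that use the same equation in the same direction can
be made together by one clause (B9). There are at most twenty such groups, so
the equation between these two terms has cost $O(1)$.

Let $u\equiv h(s_1,\dots h(s_{n-1},t)\dots)$, with $u\equiv t$ if $n=1$. The
first of the two terms is $h(s,u)$. The second is $u$ with the displayed $t$
replaced by $h(t,t)$, which equals $t$ by (B3). Thus $h(s,u)=u$ has cost
$O(1)$. If $u\neq t$, then (B4) gives $h(s,u)=t$, a contradiction. So $u=t$,
and (B3) gives $s=h(s,u)=u=t$.
\end{proof}

\PAR{Selection lemma}\label{l:sel}
{\itshape For every family $(t_w)_{w\in\{0,1\}^d}$ of closed terms there is a
term $T(z_1,\dots,z_d)$ such that $T(w)\approx t_w$ for all $w$.}

\smallskip\noindent
We call $T$ a \emph{selector} for the family.

\begin{proof}
By repeatedly replacing a leaf $b$ with $F(b,\dots,b)$, turn all the $t_w$ into
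complete trees of the same height. They now differ only at the leaves. At each
leaf put a decision tree that computes its label from $w$.
\end{proof}

\PAR{Expansion lemma}\label{l:exp}
{\itshape Let $S(z_1,\dots,z_d)$ and $T(z_1,\dots,z_d)$ be terms with
$S(w)\approx T(w)$ for all $w\in\{0,1\}^d$, and let $\g=\gamma_1,\dots,\gamma_d$
be bits. Then $S(\g)$ and $T(\g)$ are joined by an $O(1)$-chain with $2d+1$
links. In particular, $S(\g)=T(\g)$ has cost $O(d+1)$.}

\begin{proof}
Write $\g_i$ for $\gamma_1,\dots,\gamma_i$. Put $S_d\equiv S$ and, for $i<d$,
\[
S_i(z_1,\dots,z_i)\equiv
\ite\bigl(\gamma_{i+1},S_{i+1}(z_1,\dots,z_i,1),S_{i+1}(z_1,\dots,z_i,0)\bigr).
\]
Define $T_i$ in the same way. The equation $S_i(\g_i)=S_{i+1}(\g_{i+1})$ is an
instance of \eqref{e:step}, and likewise for $T$. The closed terms $S_0$ and
$T_0$ are built in the same manner from the $S(w)$ and the $T(w)$, so
$S_0\approx T_0$. Lemma~\ref{l:eval} supplies the middle link.
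\end{proof}

\section{Compression}
\label{s:comp}

\PAR{Definition}
Fix $d\ge1$, and fix one selector $T$ for each family
$t=(t_w)_{w\in\{0,1\}^d}$ of closed terms. Given bits $\g$, we write
$\widehat t$ for $T(\g)$. Informally, it is the member of the family with index
$\g$. The bounds in the next two lemmas hold for all $\g$.

\PAR{Context lemma}\label{l:ctx}
{\itshape Let $s,t$ be families of closed terms and $(C_w)$ a family of
contexts. Write $C[s]$ for the family $(C_w[s_w])$. Then the formula
$\widehat s=\widehat t\to\widehat{C[s]}=\widehat{C[t]}$ has cost $O(d^2)$.}

\begin{proof}
For binary words $v$ of length at most $d$ define contexts
\[
K_v[x]\equiv C_v[x]\quad(|v|=d),\qquad
K_v[x]\equiv\ite(\gamma_{|v|+1},K_{v1}[x],K_{v0}[x])\quad(|v|<d).
\]
Let $K$ be the context for the empty word. The formula
$\widehat s=\widehat t\to K[\widehat s\,]=K[\widehat t\,]$ is a basic clause.
So it suffices to derive $K[\widehat s\,]=\widehat{C[s]}$ at cost $O(d^2)$; the
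argument for $t$ is the same.

For $0\le i\le d$, let $G_i$ be a selector in $i+d$ variables such that
\[
G_i(v,w)\approx K_v[s_w]\qquad(v\in\{0,1\}^i,\ w\in\{0,1\}^d).
\]
Let $S$ be the fixed selector for $s$. For all $v$, $w$ and $i<d$ we have
\begin{gather*}
K[S(w)]\approx G_0(w),\qquad G_d(w,w)\approx C_w[s_w],\\
G_i(v,w)\approx\ite\bigl(\gamma_{i+1},G_{i+1}(v,1,w),G_{i+1}(v,0,w)\bigr).
\end{gather*}
By Lemma~\ref{l:exp}, each of the following $d+2$ equations has cost $O(d)$:
\begin{gather*}
K[\widehat s\,]=G_0(\g),\qquad G_d(\g,\g)=\widehat{C[s]},\\
G_i(\g_i,\g)=\ite\bigl(\gamma_{i+1},G_{i+1}(\g_i,1,\g),G_{i+1}(\g_i,0,\g)\bigr).
\end{gather*}
By \eqref{e:step}, the last right-hand side equals $G_{i+1}(\g_{i+1},\g)$ at
cost $O(1)$. Transitivity finishes the proof.
\end{proof}

\PAR{Transfer lemma}\label{l:tr}
{\itshape For every $a$ there is $a'$, depending only on $a$, with the
following property. If $s_w=t_w$ has cost $\le a$ for every $w\in\{0,1\}^d$,
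then $\widehat s=\widehat t$ has cost $\le a'd^2$.}

\begin{proof}
In this proof the hidden constants may depend on $a$. For each $w$ choose a
list of exactly $a$ basic clauses that tautologically implies $s_w=t_w$. Let
$e^1_w,e^2_w,\dots$ be the terms $s_w$, $t_w$, followed by the sides of the
atoms of these clauses in order. The \emph{form} of $w$ consists of the
sequence of kinds of the clauses and the set of pairs $(i,j)$ with
$e^i_w\equiv e^j_w$. There are $O(1)$ forms.

\emph{Case 1: all $w$ have the same form.} Take the list for any $w$, and
replace each side $e^i_w$ by $\widehat{e^i}$. Identical sides belong to
identical families, so identical atoms remain identical. The new list therefore
tautologically implies $\widehat s=\widehat t$. It remains to bound the cost of
each new clause.

A clause that comes from (B9) has cost $O(d^2)$ by Lemma~\ref{l:ctx}. At any
other place in the list, the clause for $w$ is $\theta(r^1_w,\dots,r^p_w)$,
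with the same open clause $\theta$ for all $w$. The formula
$\theta(\widehat{r^1},\dots,\widehat{r^p})$ is itself a basic clause. By
Lemma~\ref{l:exp}, each of its at most six sides equals the corresponding
$\widehat{e^i}$ at cost $O(d)$, whatever the value of $p$. So the new clause has
cost $O(d)$.

\emph{Case 2: the general case.} For each form $\sigma$ that occurs, choose a
word $w^\sigma$ of this form. Let $I_\sigma(\vec z)$ be a decision tree for the
characteristic function of the set of words of form $\sigma$. Put
$s^\sigma_w\equiv s_w$ if $w$ has form $\sigma$, and
$s^\sigma_w\equiv s_{w^\sigma}$ otherwise. Define $t^\sigma$ in the same way. By
Case~1, $\widehat{s^\sigma}=\widehat{t^\sigma}$ has cost $O(d^2)$.

Let $S$ be the selector for $s$, and put
\[
S'(y,\vec z)\equiv S\bigl(\ite(y,z_1,w^\sigma_1),\dots,\ite(y,z_d,w^\sigma_d)\bigr).
\]
Then $S'(I_\sigma(w),w)\approx s^\sigma_w$ and $S'(1,w)\approx s_w$ for all
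$w$. By Lemma~\ref{l:exp}, the equations
$S'(I_\sigma(\g),\g)=\widehat{s^\sigma}$ and $S'(1,\g)=\widehat s$ have cost
$O(d)$. One clause (B9) now gives
$I_\sigma(\g)=1\to\widehat{s^\sigma}=\widehat s$. The same holds for $t$. Hence
\[
I_\sigma(\g)=1\to\widehat s=\widehat t
\]
has cost $O(d^2)$.

Finally, let $\sigma_1,\dots,\sigma_n$ be the forms that occur, and put
$J(\vec z)\equiv\ite(I_{\sigma_1},1,\dots\ite(I_{\sigma_n},1,0)\dots)$. As
$J(w)\approx1$ for all $w$, the equation $J(\g)=1$ has cost $O(d)$. If no
$I_\sigma(\g)$ were equal to $1$, then $n$ clauses (B4) would give $J(\g)=0$.
So $\bigvee_\sigma I_\sigma(\g)=1$ has cost $O(d)$, and the lemma follows.
\end{proof}

\PAR{Chain lemma}\label{l:chain}
{\itshape If $\bot$ has cost $n$, then there is an $O(1)$-chain from $0$ to $1$
with at most $7n+1$ links.}

\begin{proof}
Let the basic clauses $\theta_1,\dots,\theta_n$ be propositionally
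unsatisfiable. Let $s_i=t_i$, for $1\le i\le p\le3n$, be their distinct atoms,
and put $\gamma_i\equiv D(s_i,t_i,1,0)$. Let $K_j(\vec z)$ be a decision tree,
in at most three of the variables, that computes the truth value of $\theta_j$
from those of its atoms. Put
\[
X_0\equiv1,\qquad X_j(\vec z)\equiv\ite(K_j(\vec z),X_{j-1}(\vec z),0).
\]
By unsatisfiability, $X_n(w)\approx0$ for all $w\in\{0,1\}^p$. So
Lemma~\ref{l:exp} gives an $O(1)$-chain from $0$ to $X_n(\g)$ with $2p+1$
links.

Each equation $K_j(\g)=1$ has cost $O(1)$. To see this, consider the at most
eight truth assignments to the atoms of $\theta_j$. In each case (B3) and (B4)
determine the relevant bits, (B9) replaces them by their values, and
Lemma~\ref{l:eval} evaluates $K_j$. The cases with value $0$ are excluded by
the clause $\theta_j$. By (B3), the sequence $X_n(\g),X_{n-1}(\g),\dots,X_0$ is
therefore an $O(1)$-chain that ends in $1$.
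\end{proof}

\PAR{Bisection lemma}\label{l:bis}
{\itshape If there is an $a$-chain from $0$ to $1$ with at most $2^d$ links,
where $d\ge1$, then $\bot$ has cost $O(d^2)$. The hidden constant depends only
on $a$.}

\begin{proof}
By repeating terms we may assume that the chain is $u_0,\dots,u_{2^d}$. Read
$w\in\{0,1\}^d$ as a binary number, with the most significant digit first. Let
$S$ and $T$ be the selectors for the families $(u_w)$ and $(u_{w+1})$. For
$i=0,\dots,d-1$ define successively
\[
m_i\equiv S(\g_i,1,\vec0),\qquad\gamma_{i+1}\equiv D(m_i,0,1,0).
\]
For $0\le i\le d$ let $J_i$ be the formula
\[
S(\g_i,\vec0)=0\ \land\ T(\g_i,\vec1)\neq0.
\]
The formula $J_0$ has cost $O(1)$ by Lemma~\ref{l:eval} and (B5).

We show that $J_i\to J_{i+1}$ has cost $O(d)$. For all $v\in\{0,1\}^i$ we have
$S(v,1,\vec0)\approx T(v,0,\vec1)$. So $m_i=T(\g_i,0,\vec1)$ has cost $O(d)$ by
Lemma~\ref{l:exp}. If $m_i=0$, then $\gamma_{i+1}=1$, and (B9) gives
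\[
S(\g_{i+1},\vec0)=m_i=0,\qquad T(\g_{i+1},\vec1)=T(\g_i,1,\vec1)\neq0.
\]
If $m_i\neq0$, then $\gamma_{i+1}=0$, and (B9) gives
\[
S(\g_{i+1},\vec0)=S(\g_i,0,\vec0)=0,\qquad
T(\g_{i+1},\vec1)=T(\g_i,0,\vec1)=m_i\neq0.
\]
Hence $J_d$ has cost $O(d^2)$. It contradicts $S(\g)=T(\g)$, which has cost
$O(d^2)$ by Lemma~\ref{l:tr}.
\end{proof}

\PAR{Compression theorem}\label{t:comp}
{\itshape There is a constant $c_0$, independent of $F$, $D$ and $\tau$, such
that if the set of all basic clauses is propositionally unsatisfiable, then so
is a subset with at most $c_0$ elements.}

\begin{proof}
By compactness, $\bot$ has a finite cost $n\ge1$. Lemmas~\ref{l:chain}
and~\ref{l:bis} give $n\le C\lceil\log_2(7n+1)\rceil^2$ with an absolute
constant $C$. Only finitely many $n$ satisfy this inequality.
\end{proof}

\section{Short proofs of Skolemized theorems}
\label{s:short}

\PAR{Definition by cases}
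Fix a finite set $\mathcal P$ of predicate symbols that contains equality. Let
\Cases\ consist of the following sentences, in which $0$, $1$ and $\delta_P$
for $P\in\mathcal P$ are new symbols:
\begin{gather*}
\forall\vec x\,\forall u\,\forall v\,
\bigl((P(\vec x)\land\delta_P(\vec x,u,v)=u)\lor
(\lnot P(\vec x)\land\delta_P(\vec x,u,v)=v)\bigr),\\
\forall x\,(0=1\to x=0).
\end{gather*}
These are Skolemizations of logically valid sentences; the last one comes from
$\exists y\exists z\forall x(y=z\to x=y)$. So every structure expands to a
model of \Cases. An \emph{existential sentence} has the form
$\exists\vec x\varphi$ with $\varphi$ quantifier-free.

\PAR{Theorem \textnormal{(Short proofs)}}\label{t:short}
{\itshape There is a constant $c$, depending only on $\mathcal P$, with the
following property. Let $E$ be a valid existential sentence with predicate
symbols in $\mathcal P$, not containing the new symbols. Suppose that $E$ has
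$m$ symbols, and at most $r\ge1$ different function symbols and constants. Then
$\Cases\To E$ has a cut-free proof of length at most $crm$. The proof has no
strong quantifier inferences and instantiates $E$ at most $c$ times.}

\begin{proof}
Let $E\equiv\exists\vec x\varphi$. Hidden constants may now depend on
$\mathcal P$. We always instantiate a whole quantifier prefix at once.

It suffices to find a proof with atomic cuts. Indeed, \Cases\ is present in
every antecedent. A cut on $P(\vec t\,)$ is simulated with $O(1)$ sequents by
instantiating the axiom for $\delta_P$ and decomposing the instance. We begin
with a cut on $0=1$.

\emph{Case: $0=1$ is in the antecedent.} Cut on the atoms $P(0,\dots,0)$ for
all $P\in\mathcal P$ other than equality. Each branch determines a one-element
structure, in which $\varphi[\vec0]$ is true. Any closed term is proved equal
to $0$ with $O(1)$ sequents. So each atom of $\varphi[\vec0]$ is proved or
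refuted, according to its truth value, with $O(1)$ sequents. Hence
$\varphi[\vec0]$ is proved with $O(m)$ sequents.

\emph{Case: $0=1$ is in the succedent.} Say that a sequent $\Pi\To\Lambda$, or
the clause it expresses, is \emph{derivable in $l$} if
$\Pi,\Cases\To E,0=1,\Lambda$ has a proof with atomic cuts of length $\le l$.
We proceed in three steps.

\emph{Step 1: formulas as terms.} As in McKenzie's reduction to equational
logic (see \cite{Bur}), assign to each quantifier-free formula $\theta$ a term
$\|\theta\|$ of linear size:
\begin{gather*}
\|\top\|\equiv1,\quad\|\bot\|\equiv0,\quad
\|P(\vec t\,)\|\equiv\delta_P(\vec t,1,0),\quad
\|\lnot\theta\|\equiv\delta_=(\|\theta\|,1,0,1),\\
\|\theta\land\eta\|\equiv\delta_=(\|\theta\|,1,\|\eta\|,0),\qquad
\|\theta\lor\eta\|\equiv\delta_=(\|\theta\|,1,1,\|\eta\|),\\
\|\theta\to\eta\|\equiv\delta_=(\|\theta\|,1,\|\eta\|,1).
\end{gather*}
For closed $\theta$, the sequents $\theta\To\|\theta\|=1$ and
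$\|\theta\|=1\To\theta$ are derivable in length linear in the number of atoms
and connectives of $\theta$. This follows by induction: each of the two
sequents needs just one of the two sequents for each immediate subformula,
together with $O(1)$ further inferences. By instantiating $E$ once and cutting
on $\|\varphi[\vec t\,]\|=1$, we see that
\begin{equation}\label{e:tau}
\|\lnot\varphi[\vec t\,]\|=1\quad\text{is derivable in $O(m)$ for all closed $\vec t$.}
\end{equation}

\emph{Step 2: passing to one function symbol.} Let $g_1,\dots,g_q$ be the
function symbols and constants of $E$ together with the $\delta_P$. Thus
$q=O(r)$. Let $k$ be their largest arity, and let $F$ be a new symbol of arity
$1+q+k$. Obtain $t^\sharp$ from $t$ by replacing, recursively,
\[
g_i(\vec s\,)\quad\text{with}\quad F(0,\vec e_i,\vec s,0,\dots,0),
\]
where $\vec e_i\in\{0,1\}^q$ is the $i$th unit vector. Consider the basic
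clauses for $D\equiv\delta_=(x,y,u,v)^\sharp$ and
$\tau\equiv\|\lnot\varphi\|^\sharp$.

We claim that they are unsatisfiable. By (B1), (B2) and (B9), a satisfying
assignment would define a congruence on closed terms. In the quotient,
interpret $g_i(\vec x)$ as $g_i(\vec x)^\sharp$. For $P$ other than equality,
interpret $P(\vec x)$ as $\delta_P(\vec x,1,0)=1$. By (B3)--(B5), every
quantifier-free $\theta$ is then equivalent to $\|\theta\|=1$. By (B8),
$\varphi$ is false everywhere, which contradicts the validity of $E$.

By Thm.~\ref{t:comp}, some set $\Omega$ of at most $c_0$ basic clauses is
propositionally unsatisfiable.

\emph{Step 3: returning to the given language.} Define terms in the variables
$z_0,\dots,z_q,x_1,\dots,x_k$ by
\[
\Phi_{q+1}\equiv z_0,\qquad
\Phi_i\equiv\delta_=\bigl(z_i,z_0,\Phi_{i+1},g_i(x_1,\dots,x_{k_i})\bigr),
\]
where $k_i$ is the arity of $g_i$. Let $\flat$ denote the replacement of $F$ by
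$\Phi_1$ throughout an expression. For closed $\vec s$, the equations
\[
\Phi_1(0,\dots,0)=0,\qquad\Phi_1(1,\dots,1)=1,\qquad
\Phi_1(0,\vec e_i,\vec s,0,\dots,0)=g_i(\vec s\,)
\]
are derivable in $O(q)$. By induction on a term $t(\vec x)$ with $n$ symbols,
the equation $(t^\sharp)^\flat(\vec s\,)=t(\vec s\,)$ is therefore derivable in
$O(qn)$, whatever the size of $\vec s$.

Consequently, the image under $\flat$ of a basic clause is derivable
\begin{itemize}
\item in $O(1)$ for (B1), (B2), (B5) and (B9), by the axioms, Ref and Rep;
\item in $O(q)$ for (B3), (B4), (B6) and (B7);
\item in $O(qm)$ for (B8), by \eqref{e:tau}.
\end{itemize}
The set $\Omega^\flat$ is propositionally unsatisfiable and has at most $3c_0$
atoms. Cut on all of them. Each of the at most $2^{3c_0}$ branches falsifies a
clause of $\Omega^\flat$, and we close it with the derivation of that clause.
The total length is $O(rm)$, and each branch instantiates $E$ at most once.
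\end{proof}

\PAR{An undecidable class}\label{p:class}
By the theorem of Church and Turing, there is a finite language without
equality in which validity of existential sentences is undecidable. For
instance, one can describe a universal machine by universal Horn sentences and
its input by a closed term. We fix such a language and write $\mathcal E$ for
the set of its existential sentences.

\PAR{Corollary \textnormal{(Herbrand instances)}}\label{c:sep}
{\itshape In a suitable finite language with equality, no decidable set
contains all existential sentences that have a valid closed instance and only
valid sentences.}

\begin{proof}
For $E\in\mathcal E$, write $\bigwedge\Cases\to E$ in the form
$\exists\vec y\,\psi$ with $\psi$ quantifier-free. Let $n=crm$ be the bound of
Thm.~\ref{t:short}, and put
\[
E'\equiv\exists\vec y_1\dots\exists\vec y_n\,(\psi[\vec y_1]\lor\dots\lor\psi[\vec y_n]).
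\]
If $E$ is valid, the instances used in its short proof give a valid instance of
$E'$. If $E$ is not valid, neither is $E'$. So such a set would decide validity
in $\mathcal E$.
\end{proof}

\PAR{Corollary \textnormal{(Equality rules and equality axioms)}}
{\itshape In a suitable finite language, no computable function of the length
and the endsequent bounds the length needed after \textup{Ref} and
\textup{Rep} are replaced by the finitely many equality axioms. This holds for
cut-free given proofs and with cuts allowed in the result.}

\begin{proof}
Suppose there were such a bound, and let $E\in\mathcal E$ be valid. By
Thm.~\ref{t:short} and Lemma~\ref{l:cut}, $E$ would have a cut-free proof of
computably bounded length from \Cases\ and the equality axioms, without
equality rules. By \cite{KP}, it would then have such a proof with a computably
bounded number of symbols. Exhaustive search would decide validity in
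$\mathcal E$.
\end{proof}

\section{Eliminating Skolem functions}
\label{s:elim}

\PAR{The Skolem axiom}
Let $L$ consist of equality, the predicate symbols of $\mathcal E$, a binary
predicate symbol $R$, a constant $o$ and a binary function symbol $p$. Put
\[
A[x,y]\equiv\bigl(\exists z\,R(x,z)\bigr)\to R(x,y).
\]
The sentence $\forall x\exists yA$ is logically valid, as Problem~22 requires.
Let $f$ be a new unary function symbol.

\PAR{Theorem \textnormal{(Non-recursive speed-up)}}\label{t:elim}
{\itshape There is a constant $c$ such that for every computable function $G$
from $L$-sentences to numbers there is an $L$-sentence $B$, with $m$ symbols
say, for which the following hold.
\begin{enumerate}
\item The sequent $\forall xA[x,f(x)]\To B$ has a cut-free proof of length at
most $cm$.
\item Every proof in $L$ of $\forall x\exists yA[x,y]\To B$, with or without
cuts, has length greater than $G(B)$.
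\end{enumerate}}

\begin{proof}
We construct a sentence $B_E$ for each $E\equiv\exists\vec x\varphi$ in
$\mathcal E$. Write $\langle t_1,\dots,t_j\rangle$ for
$p(t_1,\dots p(t_j,o)\dots)$, and $\bar\imath$ for $\langle o,\dots,o\rangle$
with $i$ entries. Let $h_1,h_2,\dots$ be the finitely many function symbols and
constants of $\mathcal E$ and \Cases.

Let $U\equiv\forall\vec x\theta$ be a member of \Cases\ or the sentence
$\forall\vec x\lnot\varphi$. Give each occurrence $t$ of a non-variable subterm
of $\theta$ a new variable $y_t$, and put $y_t\equiv t$ when $t$ is a variable.
For $t\equiv h_i(t_1,\dots,t_j)$ let
$R_t\equiv R(\langle\bar\imath,y_{t_1},\dots,y_{t_j}\rangle,y_t)$. Obtain
$\theta'$ from $\theta$ by replacing each maximal term $t$ with $y_t$. Put
\[
U^R\equiv\forall\vec x\,\forall\vec y\,\Bigl(\bigwedge_tR_t\to\theta'\Bigr),
\qquad
B_E\equiv\lnot\Bigl(\forall x\exists z\,R(x,z)\land\bigwedge_UU^R\Bigr).
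\]
The sentence $B_E$ has at least as many symbols as $E$.

\emph{Short proofs with $f$.} Let $E$ be valid, and let $B_E$ have $m$ symbols.
We move the conjuncts under the negation in $B_E$ to the antecedent. Then, for
any closed term $u$, the atom $R(u,f(u))$ is proved with $O(1)$ sequents and no
cut from $\forall xA[x,f(x)]$ and $\forall x\exists zR(x,z)$.

Take the proof from Thm.~\ref{t:short}, and replace every $h_i(\vec t\,)$,
recursively, with $f(\langle\bar\imath,\vec t\,\rangle)$. This preserves the
axioms and the propositional and equality inferences. Wherever the proof
instantiates a member of \Cases\ or $E$, instantiate the corresponding $U^R$
instead, using for $y_t$ the translated instance of $t$. Each $R_t$ becomes an
atom $R(u,f(u))$ and is proved as above. This puts the required instance in the
antecedent; in the case of $E$, one further inference $\mathrm L\lnot$ moves the
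instance of $\varphi$ to the succedent.

An instance of \Cases\ takes $O(1)$ sequents. Each of the boundedly many
instances of $E$ takes $O(m)$ sequents. So (1) holds for $B_E$ whenever $E$ is
valid.

\emph{A countermodel.} Let $\mathfrak T$ be the algebra of closed terms in $o$
and $p$. Its first-order theory is decidable by Mal'cev \cite{Ma}. Suppose that
$E$ is not valid. As $E$ does not contain equality, it has a countably infinite
countermodel. Expand it to a model of \Cases, and identify its domain with that
of $\mathfrak T$. Let $R$ be the graph of the function that maps each
$\langle\bar\imath,\vec a\rangle$ of the appropriate length to $h_i(\vec a)$,
and everything else to $o$. This is well defined because $\mathfrak T$ is free.
We obtain an expansion of $\mathfrak T$ by predicates in which $B_E$ is false.

\emph{The lower bound.} Assume that (2) fails for $B_E$ whenever $E$ is valid.
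We show how to decide validity in $\mathcal E$. Since $\forall x\exists yA$ has
a fixed proof, Lemma~\ref{l:cut} lets us compute from $E$ a number $N$ such
that, if $E$ is valid, then $B_E$ has a cut-free \LKe-proof of length at most
$N$.

Write $\bigwedge_UU^R$ as $\forall\vec y\,\eta$ with $\eta$ quantifier-free,
and put
\[
\psi\equiv\bigwedge_{i=1}^NR(x_i,z_i)\land\bigwedge_{j=1}^N\eta[\vec y_j].
\]
We can compute a quantifier-free formula $\psi^\circ$, with no predicate other
than equality, that holds of given elements exactly when $\psi$ holds of them
under some interpretation of the other predicates. It is a disjunction over the
truth assignments to the atoms of $\psi$ other than equations. Each disjunct
substitutes these values into $\psi$, and states that any two atoms with the
same predicate and different values differ in some argument. Let
\[
\Theta\equiv\exists x_1\forall z_1\dots\exists x_N\forall z_N\,
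\exists\vec y_1\dots\exists\vec y_N\,\lnot\psi^\circ.
\]

Suppose that $E$ is valid, and take a cut-free proof of $B_E$ of length at most
$N$. We may assume that its eigenvariables are distinct, that each occurs only
above its own inference, and that there are no other parameters. All its strong
inferences are $\mathrm L\exists$ on formulas $\exists zR(t_i,z)$. Number them
so that each comes after those below it, and call their eigenvariables $z_i$.
Then $t_i$ contains at most the variables $z_1,\dots,z_{i-1}$.

Erasing the quantified formulas from the proof shows that the atoms
$R(t_i,z_i)$ and the quantifier-free instances of the $U^R$ used in it are
jointly unsatisfiable. So, after padding with $o$, the formula $\psi$ becomes
unsatisfiable when the $t_i$ are substituted for the $x_i$ and suitable terms
in $z_1,\dots,z_N$ are substituted for the $\vec y_j$. These terms witness that
$\Theta$ is true in $\mathfrak T$.

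Suppose that $E$ is not valid. In the countermodel above, answer each $x_i$
with a $z_i$ such that $R(x_i,z_i)$. Then $\psi$, and hence $\psi^\circ$, holds
for all $\vec y_j$. So $\Theta$ is false in $\mathfrak T$.

Thus $E$ is valid if and only if $\Theta$ is true in $\mathfrak T$. The latter
is decidable, contrary to Par.~\ref{p:class}. Hence some valid $E$ gives a
sentence $B_E$ that satisfies both (1) and (2).
\end{proof}

\section{Conclusion}

Without equality, removing a Skolem function from a cut-free \LKh-proof at most
doubles the number of sequents \cite{Ko}. We have shown that with the rules Ref
and Rep, and a binary function symbol in the language, no computable bound
remains, even if cuts may be introduced.

The cause is the compression theorem. Definition by cases lets the terms of a
proof carry out a search, and replacement lets a bounded number of inferences
check its outcome. For existential sentences of a fixed finite language, the
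number of sequents in a shortest proof from \Cases\ is therefore at most linear
in the sentence, however hard the sentence is. The difficulty is carried by the
size of the terms.

We have not tried to optimize the constant $c_0$ in Thm.~\ref{t:comp}. Our
proof gives a very large value, and it would be interesting to know the least
one.

\end{document}
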